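# When the Bethe–Peierls formula for vertex covers is exact on networks with arbitrary degree correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum vertex covers of sparse random networks with a prescribed degree distribution of finite mean and arbitrary correlations between the degrees of adjacent vertices. The replica-symmetric equations of Vázquez and Weigt can then have many solutions. We prove that the smallest cover size they predict is always an asymptotic lower bound, and that it is attained if and only if one of the solutions predicting it is linearly stable. In that case a linear-time algorithm that is given this solution comes within any fixed fraction of the optimum. Otherwise the linear-programming relaxation has an extensive gap, and branch-and-bound based on it needs exponential time. The proof uses a zero-temperature interpolation that does not require the correlation matrix to be positive semidefinite. For the assortative scale-free family of Vázquez and Weigt we obtain a single sharp threshold. Negative correlations can also destroy stability, and computing the limiting cover size from a finite correlation matrix is NP-hard even in the stable case.

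---

Two networks with the same degree distribution can be wired very differently. Hubs tend to be linked to hubs in social networks, and to vertices of low degree in many technological and biological ones [1]. Vázquez and Weigt [2] asked whether such correlations can decide if a hard optimization problem is typically easy. They considered the minimum vertex cover (VC), a smallest set of vertices meeting every edge. They computed its size on correlated random networks by the Bethe–Peierls method, which assumes replica symmetry (RS), and proposed to trust the result as long as their self-consistency equation has a stable solution. In their simulations, a leaf-removal heuristic lost its guarantee of optimality where stability was lost.

Rigorous results cover special situations. The minimum VC size is known when leaf removal or a related greedy rule is asymptotically optimal [3–5], for bipartite graphs through maximum matchings [6], and for regular graphs of large degree [7]. Cavity calculations indicate that the stable phase can extend beyond the reach of both leaf removal and linear programming [8]. The standard tool for lower bounds there is interpolation [9–13]. For correlated networks its error term is a quadratic form in the correlation matrix, and the usual argument needs this matrix to be positive semidefinite. This excludes every disassortative network. The same lack of convexity has recently been overcome for dense spin glasses with Gaussian couplings [14–17].

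In this work we prove a stability criterion for all degree correlations, together with the rule that selects the relevant solution. The main new ingredient is a lower bound on the cost of adding an edge (Lemma 2), which holds whether or not replica symmetry is broken. It is combined with several known ideas. Interpolation on half-edges comes from Refs. [12,13], adaptive interpolation paths from Barbier and Macris [18], and concentration at a contact point from Mourrat [14]. A secant choice of the path, as in Eq. (11), is used for dense models in Ref. [17]. Fractional fields as a sign of instability go back to replica calculations [19,20].

We keep the notation of Ref. [2]. Let $p_k$, $k\ge1$, be a degree distribution with finite mean $c$. A vertex of degree $d+1$ has *class* $d$, and $q_d=(d+1)p_{d+1}/c$ is the fraction of half-edges, or *stubs*, in class $d$. Vectors are indexed by the classes with $q_d>0$. The correlations are given by any symmetric matrix $e_{dd'}\ge0$ with row sums $q_d$. We write
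$$p(d'|d)=\frac{e_{dd'}}{q_d},\qquad (Pf)_d=\sum_{d'}p(d'|d)f_{d'},\qquad \langle f,g\rangle=\sum_d q_df_dg_d .$$

For each size $N$ we prescribe the number $n_d$ of vertices of class $d$ and the number $m_{dd'}$ of edges between classes $d$ and $d'$. With $m$ the total number of edges, we assume that
$$n_d/N\to p_{d+1},\qquad m/N\to c/2,\qquad m_{dd'}/m\to(2-\delta_{dd'})e_{dd'}.$$
The network $G_N$ is a uniformly random pairing of the stubs with these counts. Loops are erased and parallel edges merged, which affects $o(N)$ vertices. Let $\tau(G_N)$ be the minimum VC size, so that $N-\tau(G_N)$ is the size of a largest independent set. "With high probability" (w.h.p.) refers to $N\to\infty$.

We use three standard facts. First, the degrees are uniformly integrable. Second, a quantity that changes by a bounded amount when two stubs of one class are exchanged has variance $O(N)$. Third, $G_N$ converges locally in probability, also with independent random labels attached, to a tree $\mathcal T$. The root of $\mathcal T$ has degree distribution $p$. Each child of a class-$d$ vertex independently has class $d'$ with probability $p(d'|d)$, and then has $d'$ children. This tree is unimodular [21], so an almost sure property of the edges directed into the root holds for all directed edges.

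The RS equation of Ref. [2] for $\pi_d\in[0,1]$ is
$$\pi=P\theta,\qquad \theta_d=(1-\pi_d)^d, \tag{1}$$
with $0^0=1$. The predicted fraction of covered vertices is
$$x(\pi)=1-\sum_d p_{d+1}(1-\pi_d)^d\Big(1+\frac{d-1}{2}\,\pi_d\Big). \tag{2}$$
Let $x_{\rm RS}$ be the minimum of $x(\pi)$ over all solutions, which exists by Lemma 1. We call the solutions attaining it *optimal*.

The Jacobian of Eq. (1) is $-P\Lambda$, where $\Lambda$ is diagonal with entries $\lambda_d=d(1-\pi_d)^{d-1}$ and $\lambda_0=0$. Up to sign, its symmetric form is
$$M_{dd'}=e_{dd'}\sqrt{\frac{\lambda_d\lambda_{d'}}{q_dq_{d'}}}. \tag{3}$$
A solution is *stable* if $M$ has operator norm at most one on $\ell^2$. For bounded degrees this says that the Jacobian has spectral radius at most one.

**Theorem 1.** *For every degree distribution of finite mean and every correlation matrix, the following hold.*

*(a) For every $\varepsilon>0$, w.h.p. $\tau(G_N)\ge(x_{\rm RS}-\varepsilon)N$.*

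*(b) Let $\pi$ be a stable solution and fix $\varepsilon>0$. A randomized algorithm that is given $\pi$ runs in time $O(N)$ and w.h.p. finds a VC of size at most $(x(\pi)+\varepsilon)N$.*

*(c) If no optimal solution is stable, there is $\kappa>0$ such that w.h.p. $\tau(G_N)\ge(x_{\rm RS}+\kappa)N$.*

*Hence $\tau(G_N)/N\to x_{\rm RS}$ in probability if and only if some optimal solution is stable.*

The selection of an optimal solution is necessary. If every edge joins degree 3 to degree 4, then $(\theta_2,\theta_3)=(1,0)$ and $(0,1)$ both solve Eq. (1) with $M=0$. They predict $3/7$ and $4/7$, respectively.

We begin by writing $x_{\rm RS}$ in variational form. Let $\mathcal D$ be the set of pairs of vectors $(h,\varphi)$ with $0\le\varphi_d\le\min(h_d,1-h_d)$. Such a pair describes a random *penalty* on a stub of class $d$. The penalty equals $1$ with probability $h_d-\varphi_d$, equals $1/2$ with probability $2\varphi_d$, and is zero otherwise. Give each vertex the weight one minus the penalties on its stubs. For independent penalties and no edges, the best total weight per vertex is $cF(h,\varphi)$, where
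$$F(h,\varphi)=\sum_dq_d\Big[\frac{(1-h_d-\varphi_d)^{d+1}}{d+1}+\varphi_d(1-h_d-\varphi_d)^d\Big]. \tag{4}$$

Let $\Theta$ be the set of vectors with entries in $[0,1]$ and with $\theta_0=1$ if class $0$ is present. It is compact for the distance $|\theta-\theta'|=\sum_dq_d|\theta_d-\theta'_d|$. Put $h_0(\theta)=0$ and $h_d(\theta)=1-\theta_d^{1/d}$ for $d\ge1$. Define the continuous function
$$\begin{aligned}\Psi(\theta)&=F(h(\theta),0)+\langle h(\theta),\theta\rangle-\tfrac12\langle\theta,P\theta\rangle\\&=q_0+\sum_{d\ge1}q_d\Big(\theta_d-\frac{d}{d+1}\theta_d^{1+1/d}\Big)-\tfrac12\langle\theta,P\theta\rangle,\end{aligned} \tag{5}$$
and let $\Psi^*$ be its maximum on $\Theta$.

**Lemma 1.** *We have $c\Psi^*=1-x_{\rm RS}$, and $\pi=P\theta$ identifies the maximizers of $\Psi$ with the optimal solutions.*

*Proof.* For $d\ge1$ we have $\partial\Psi/\partial\theta_d=q_d[h_d(\theta)-(P\theta)_d]$. This is nonnegative at $\theta_d=0$ and nonpositive at $\theta_d=1$. It therefore vanishes at a maximizer, even on the boundary, which gives Eq. (1). At any solution, $\Psi=F(\pi,0)+\frac12\langle\pi,\theta\rangle=(1-x(\pi))/c$. ∎

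We will replace the edges of the network by penalties, one edge at a time. Fix $\eta>0$, an integer $J$, and a finite set $S$ of classes with $\sum_{d\notin S}q_d\le\eta$. Keep only the vertices with class in $S$. A *state* $\mathbf n$ lists a number of edges for each pair of classes, and numbers of penalties $1/2$ and $1$ for each class.

Every state also contains, for each $d\in S$ and $1\le j\le J$, exactly $L=\lfloor N^{3/4}\rfloor$ *probes* of kind $(d,j)$. A probe is a penalty of adjustable size $t_{dj}$ on a stub of class $d$. All these items are placed uniformly at random on distinct stubs of the proper classes. We only consider states that leave a fraction at least $\eta/2$ of the stubs of each class free.

Let $W$ be the maximum weight of an independent set, and call the maximizing sets *ground states*. Write $w(\mathbf n,t)=\mathbb EW$ and
$$\hat w(\mathbf n)=\max_t\Big[w(\mathbf n,t)-JL\sum_{d,j}(t_{dj}-j/J)^2\Big], \tag{6}$$
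where $t$ ranges over all real arrays. Let $t^*=t^*(\mathbf n)$ be a maximizer.

**Lemma 2.** *For all large $N$ and every state $\mathbf n$ there is $(\theta,\Delta)\in\mathcal D$, with $\theta\in\Theta$, that has the following property. At $t=t^*(\mathbf n)$, in every state differing from $\mathbf n$ by at most three items,*

*(i) adding an edge between classes $d$ and $d'$ lowers $w$ by at least $\theta_d\theta_{d'}+\Delta_d\Delta_{d'}-3/J$;*

*(ii) adding a random penalty of law $(h_d,\varphi_d)$ to class $d$ lowers $w$ on average by at most $h_d\theta_d+\varphi_d\Delta_d+3/J$.*

*Proof.* All error terms below are uniform in $\mathbf n$. Put $y_{dj}=2J(j/J-t^*_{dj})$. Let $t^s$ be $t^*$ with the entry $(d,j)$ increased by a real number $s$. Maximality in Eq. (6) gives
$$w(\mathbf n,t^s)\le w(\mathbf n,t^*)-sLy_{dj}+JLs^2. \tag{7}$$
The function $w$ is nonincreasing and $L$-Lipschitz in each entry of $t$. Hence $0\le y_{dj}\le1$, that is, $(j-\frac12)/J\le t^*_{dj}\le j/J$.

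Consider a state $\mathbf n'$ within three items of $\mathbf n$, with up to two extra probes. For small $s$ each item changes $W$ by a bounded amount. So Eq. (7) holds for this system up to $O(1)$, and $W$ has variance $O(N)$. Choose a ground state $I$ at $t^*$ uniformly, and let $Y$ count the probes of kind $(d,j)$ on $I$. Using $I$ as a trial set gives $W(t^s)\ge W(t^*)-sY$. Therefore
$$s(Ly_{dj}-Y)\le JLs^2+Z_s,\qquad \mathbb E|Z_s|=O(\sqrt N).$$
Taking $s=\pm N^{-1/8}$ shows that $\mathbb E|Y/L-y_{dj}|=o(1)$.

Probes of one kind are exchangeable. A single extra probe of kind $(d,j)$ thus lies on $I$ with probability $y_{dj}+o(1)$. Two extra probes of kinds $(d,j)$ and $(d',j)$ both lie on $I$ with probability $y_{dj}y_{d'j}+o(1)$.

Now take the system $\mathbf n'$ without extra probes. For a free stub $u$, let $D_u\in[0,1]$ be the loss in $W$ when the vertex of $u$ is forbidden. A penalty $s$ on $u$ costs exactly $\min(D_u,s)$. An edge between stubs $u,v$ costs exactly $\min(D_u,D_v)$, unless they belong to the same vertex, which has probability $O(1/N)$.

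Let $A'_d(s)=\mathbb P(D_u>s)$ for a uniform free stub $u$ of class $d$. Write $A_d$ for this function when $\mathbf n'=\mathbf n$. An extra probe at $u$ lies on every ground state if $D_u>t^*_{dj}$, and on none if $D_u<t^*_{dj}$. Hence
$$A'_d\big(\tfrac jJ\big)-o(1)\le y_{dj}\le A'_d\big(\tfrac{j-1}J\big)+o(1). \tag{8}$$
The same inequalities hold for $A_d$. By monotonicity, $A'_d(s+2/J)\le A_d(s)+o(1)$. So a penalty $s$ costs on average at most $\int_0^sA_d+2/J+o(1)$.

Next suppose that extra probes at $u$ and $v$, of sizes $t=t^*_{dj}$ and $t'=t^*_{d'j}$, both lie on $I$. Let $W_0(\cdot)$ denote weights without these two probes. Every independent set $I'$ avoiding the vertex of $u$ satisfies
$$W_0(I)-t-t'\ge W_0(I')-t'.$$
Thus $D_u\ge t$, and by symmetry $D_v\ge t'$. Together with Eq. (8) for $A$, this gives
$$\mathbb P\big(\min(D_u,D_v)>\tfrac{j-1}J\big)\ge y_{dj}y_{d'j}-o(1)\ge A_d\big(\tfrac jJ\big)A_{d'}\big(\tfrac jJ\big)-o(1).$$
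An edge therefore costs on average at least $\int_0^1A_dA_{d'}-2/J-o(1)$.

Define $\theta_d+\Delta_d$ and $\theta_d-\Delta_d$ as the averages of $A_d$ over $[0,\frac12]$ and $[\frac12,1]$. Set $(\theta_d,\Delta_d)=(1,0)$ outside $S$. The pair lies in $\mathcal D$ because $A_d$ is nonincreasing. A free stub of class $0$ belongs to an isolated vertex of weight one, so $\theta_0=1$.

Chebyshev's integral inequality on each half of $[0,1]$ gives $\int_0^1A_dA_{d'}\ge\theta_d\theta_{d'}+\Delta_d\Delta_{d'}$, which proves (i). The identity $(h_d-\varphi_d)\theta_d+\varphi_d(\theta_d+\Delta_d)=h_d\theta_d+\varphi_d\Delta_d$ proves (ii). ∎

We have no control over $(\theta,\Delta)$, but we may choose each penalty after seeing it. This is a game of $T$ rounds. In round $i$ an opponent announces $(\theta^i,\Delta^i)\in\mathcal D$ with $\theta^i\in\Theta$. We answer with $(h^i,\varphi^i)\in\mathcal D$, depending on the announcements so far. With bars denoting averages over the rounds, the payoff is
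$$\begin{aligned}V&=F(\bar h,\bar\varphi)+\bar B,\\ B^i&=\langle h^i,\theta^i\rangle+\langle\varphi^i,\Delta^i\rangle-\tfrac12\langle\theta^i,P\theta^i\rangle-\tfrac12\langle\Delta^i,P\Delta^i\rangle.\end{aligned} \tag{9}$$

**Lemma 3.** *Suppose that for all large $T$ some strategy guarantees $V\le v$. Then for every $\varepsilon>0$, w.h.p. $\tau(G_N)\ge(1-cv-\varepsilon)N$.*

*Proof.* Start from the state $\mathbf n_0$ with $\lfloor(1-\eta)m_{dd'}\rfloor$ edges for $d,d'\in S$ and no penalties except the probes. It arises from $G_N$ by deleting $O(\eta N)$ vertices and some edges, and adding $o(N)$ probes. Hence
$$N-\mathbb E\tau(G_N)\le\hat w(\mathbf n_0)+O(\eta N).$$
Here and below, the constants multiplying $\eta$ and $1/J$ depend only on $c$.

Play $T=\lfloor(1-2\eta)cN/2\rfloor$ rounds. In round $i$ the announcement is the pair that Lemma 2 assigns to $\mathbf n_{i-1}$. After the answer, draw an ordered pair $(d,d')$ with probability $e_{dd'}$. If both classes lie in $S$, remove one edge of this type from the state and add independent penalties of laws $(h^i_d,\varphi^i_d)$ and $(h^i_{d'},\varphi^i_{d'})$. This defines $\mathbf n_i$.

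The number of free stubs in a class never decreases. The probability of running out of edges of some type is exponentially small, and we skip any step for which this happens.

Use $t^*(\mathbf n_{i-1})$ as a trial point in Eq. (6) for $\mathbf n_i$. Lemma 2 gives
$$\mathbb E[\hat w(\mathbf n_i)-\hat w(\mathbf n_{i-1})]\ge-2\,\mathbb EB^i-O(\eta+1/J).$$

In the final state, discard all remaining edges and probes, which can only increase $W$. In round $i$, the expected numbers of new penalties $1$ and $1/2$ in class $d$ are $h^i_d-\varphi^i_d$ and $2\varphi^i_d$, each multiplied by $2\sum_{d'\in S}e_{dd'}$. The martingale fluctuations are $O(\sqrt N)$. So the final counts differ from $(d+1)n_d(\bar h_d-\bar\varphi_d)$ and $2(d+1)n_d\bar\varphi_d$ by $O(\eta N)$ in total expectation.

Each penalty changes $W$ by at most one, and the penalties on the stubs of one vertex are asymptotically independent given the counts. Therefore
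$$\mathbb E\hat w(\mathbf n_T)\le cN\,\mathbb EF(\bar h,\bar\varphi)+O(\eta N).$$
Summing over the rounds gives $1-\mathbb E\tau(G_N)/N\le cv+O(\eta+1/J)$. Let $N\to\infty$, then $J\to\infty$ and $\eta\to0$. The claim follows because $\tau(G_N)$ has variance $O(N)$. ∎

*Proof of Theorem 1(a).* Answer with $h^i=h(\theta^i)$ and $\varphi^i=0$. The function $F(\cdot,0)$ is convex. Also $\langle\Delta,P\Delta\rangle\ge0$, because all entries involved are nonnegative. So $V\le\overline{\Psi(\theta)}\le\Psi^*$, and Lemmas 1 and 3 apply. ∎

When the optimal solutions are unstable, half-integer penalties improve this strategy.

*Proof of Theorem 1(c).* We construct a strategy that keeps $V$ a fixed amount below $\Psi^*$.

Take a maximizer $\theta^*$ and let $\pi=P\theta^*$. Instability gives a vector $0\le f\le1$, with finite support $U$ contained in $\{d:\lambda_d>0\}$, such that
$$\langle f,Pf\rangle>\sum_{d\in U}q_df_d^2/\lambda_d. \tag{10}$$

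We first show that $U$ can be chosen with $0<\pi_d<1$ on $U$. The other classes with $\lambda_d>0$ form the sets $Z_0=\{d\ge1:\pi_d=0\}$ and $Z_1=\{d=1:\pi_1=1\}$. By Eq. (1), all neighbors of a class with $\pi_d=0$ have $\pi_{d'}=1$. All neighbors of a class with $\pi_d=1$ have $d'=0$ or $\pi_{d'}=0$. Thus $Z_0\cup Z_1$ is a separate, bipartite block of $M$.

Suppose Eq. (10) held for some $f$ supported on this block. Move $\theta^*$ by $-sf$ on $Z_0$ and by $+sf$ on $Z_1$. For small $s>0$ this stays in $\Theta$ and changes $\Psi$ by
$$\tfrac12s^2\Big(\langle f,Pf\rangle-\sum_dq_df_d^2/\lambda_d\Big)+o(s^2)>0,$$
which contradicts maximality. So the instability lies in the remaining block, as required.

Choose $\beta>0$ with $4\beta\le\mu_d:=\min(\pi_d,1-\pi_d)$ on $U$. Take it so small that, with $\lambda_d^-=d(1-\pi_d-3\beta)^{d-1}$,
$$2\kappa_0:=(1-\beta)\langle f,Pf\rangle-\sum_{d\in U}q_df_d^2/\lambda_d^->0.$$
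Choose $b>0$ such that $h_d(\theta)$ and $(P\theta)_d$ are within $\beta$ of $\pi_d$ whenever $d\in U$ and $|\theta-\theta^*|\le4b$.

The set of maximizers is compact, so finitely many of the open balls of radius $b$ cover it. Each of their *centers* carries its own $f,U,\beta,\kappa_0,b$. Put $\sigma=\frac13\min\beta$ and $b_0=\min b$, the minima being over the centers.

For a probability measure $Q$ on $\Theta$, define
$$\mathcal G(Q)=E_Q\Psi(\theta)-E_QF(h(\theta),0)+F(E_Qh(\theta),0).$$
This functional is weakly continuous and at most $\Psi^*$. Since $F(\cdot,0)$ is strictly convex in the entries $d\ge1$, equality holds only for a point mass at a maximizer. By compactness there is $\xi>0$ such that $\mathcal G(Q)>\Psi^*-\xi$ implies $E_Q|\theta-\theta^\circ|\le\sigma b_0$ for some maximizer $\theta^\circ$. Fix $\delta>0$ smaller than $\xi/2$, than every $\beta$, and than every $\lambda_d^-\beta^2/2$.

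The strategy always answers $h^i=h(\theta^i)$. In the first $\lceil\sigma T\rceil$ rounds it answers $\varphi^i=0$. It then selects a center $\theta^*$ whose average distance from the announcements so far is at most its own $2b$, if there is one. A later round is *active* if a center was selected and $|\theta^i-\theta^*|\le4b$. In active rounds we put
$$\varphi^i_d=\tfrac12\big[P(\Delta^i\mathbf 1_U+\delta f)\big]_d\qquad(d\in U). \tag{11}$$
All other entries of $\varphi$, in all rounds, are zero. This answer is admissible, since $P\Delta\le\min(P\theta,1-P\theta)$ gives
$$\varphi^i_d\le\mu_d/2+\beta\le\mu_d-\beta\le\min(h^i_d,1-h^i_d).$$

In an active round, dropping the entries of $\Delta^i$ outside $U$ from the quadratic term yields
$$\langle\varphi^i,\Delta^i\rangle-\tfrac12\langle\Delta^i,P\Delta^i\rangle\le\delta\langle\varphi^i,f\rangle-\tfrac12\delta^2\langle f,Pf\rangle.$$
In other rounds the left side is nonpositive. Let $Q$ be the empirical law of the $\theta^i$, and let $\nu$ be the fraction of active rounds. Differentiating Eq. (4) in $\varphi_d$, we obtain $V\le\mathcal G(Q)+\Gamma$, where
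$$\Gamma=\sum_{d\in U}q_d\Big[\delta f_d\bar\varphi_d-d\int_0^{\bar\varphi_d}s(1-\bar h_d-s)^{d-1}\,\mathrm ds\Big]-\tfrac12\nu\delta^2\langle f,Pf\rangle.$$
If no center is selected we set $\Gamma=0$. In all cases $\Gamma\le\delta$. So if $\mathcal G(Q)\le\Psi^*-\xi$, then $V\le\Psi^*-\xi/2$.

Otherwise a maximizer $\theta^\circ$ as above exists. Its average distance from the first $\lceil\sigma T\rceil$ announcements is at most $b_0$. Hence a center is selected, and this center is within $3b$ of $\theta^\circ$. By Markov's inequality, at most a fraction $\sigma$ of the rounds have $|\theta^i-\theta^\circ|>b$. For large $T$ it follows that $\nu\ge1-\beta$ and that $\bar h_d\le\pi_d+2\beta$ on $U$.

If $\bar\varphi_d\le\beta$, the bracket in $\Gamma$ is at most
$$\delta f_d\bar\varphi_d-\tfrac12\lambda_d^-\bar\varphi_d^2\le\frac{\delta^2f_d^2}{2\lambda_d^-}.$$
If $\bar\varphi_d>\beta$, it is at most $\delta-\lambda_d^-\beta^2/2<0$. Thus $\Gamma\le-\kappa_0\delta^2$.

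The strategy therefore guarantees $V\le\Psi^*-\min(\xi/2,\ \delta^2\min\kappa_0)$, and Lemma 3 completes the proof. ∎

It remains to turn a stable solution into a cover. We run warning propagation from a random start with the right marginals. The convergence proof is a form of the two-copy argument of Ref. [22].

*Proof of Theorem 1(b).* Work first on $\mathcal T$. *Cut* each edge independently with a small probability $\zeta$. On each directed edge $u\to v$ place an independent bit $m_{u\to v}$, equal to one with probability $\theta_d$ if $u$ has class $d$. A bit equal to one is a *warning*. Bits on cut edges stay fixed, and the others are updated in parallel by
$$m_{u\to v}\leftarrow\prod_{w\sim u,\ w\ne v}(1-m_{w\to u}).$$
By Eq. (1), at every time the children of a class-$d$ vertex warn it independently with probability $\pi_d$.

Put $\|g\|^2=\sum_dq_d\lambda_dg_d^2$. Stability gives
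$$\|P\Lambda g\|\le\|g\|. \tag{12}$$
Also $0\le g\le\pi$ implies $\|g\|\le1$, because $\lambda_d\pi_d\le1$.

Let $g^k_d$ be the probability that a given child of a class-$d$ vertex sends $0$ at time $k$ and $1$ at time $k+1$. The opposite change has the same probability. An outgoing bit can drop from $1$ to $0$ only if all incoming bits were $0$ and one of them rose. Hence $g^{k+1}\le(1-\zeta)P\Lambda g^k$, and $\|g^k\|\le(1-\zeta)^k$. The probability that a class-$d$ vertex changes its bit in the next step is at most $2\lambda_dg^k_d$, which is summable in $k$. So all bits converge almost surely.

In the limit, call $u,u'$ a *pair* if they warn each other along an uncut edge. Equivalently, $u$ receives exactly one warning, and it comes from $u'$ along an uncut edge. For pairs $u,u'$ and $w,w'$, write $u\Rightarrow w'$ if $w\neq u'$ and $uw$ is an uncut edge. Let $\ell(u)$ be the supremum of the lengths of $\Rightarrow$-chains starting at $u$.

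We claim that $\ell$ is finite. Call an edge $u_0\to v$ *long* if it begins an infinite descending path $v,u_0,u_1,\dots$ of uncut edges with two properties. Each $u_{2i}$ receives no warning from its children. Each $u_{2i+1}$ receives from its children only the warning of $u_{2i+2}$. If $\ell(u)=\infty$, then $u\to u'$ is long, by König's lemma.

Let $g_d\le\pi_d$ be the probability that a given child edge of a class-$d$ vertex is long. Following the path for two steps gives $g\le(1-\zeta)^2(P\Lambda)^2g$. By Eq. (12), $\|g\|=0$. Hence $\Lambda g=0$ and then $g=0$, which proves the claim.

Let $I$ contain all vertices that receive no warning, and from each pair the member with smaller $\ell$. Ties are broken at random. No uncut edge lies inside $I$. Indeed, across an uncut edge, a neighbor of an unwarned vertex receives at least two warnings. If chosen members $u,w$ of two pairs were joined by an uncut edge, we would have
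$$\ell(u)>\ell(w')\ge\ell(w)>\ell(u')\ge\ell(u),$$
which is impossible.

By unimodularity, half of the paired vertices are chosen. So the root lies in $I$ with probability
$$\sum_dp_{d+1}\Big[(1-\pi_d)^{d+1}+\tfrac{1-\zeta}2(d+1)\pi_d\theta_d\Big]\ge1-x(\pi)-\zeta.$$
Cover the complement of $I$ and both ends of every edge still uncovered. This VC has density at most $x(\pi)+(1+c)\zeta$.

On $G_N$ apply the same rule with $k$ updates and with $\ell$ truncated at $k$. The output is always a VC, and the running time is $O(kN)$. The rule is local, and on $\mathcal T$ its decision at the root converges almost surely as $k\to\infty$. Local convergence gives the result for small $\zeta$ and large fixed $k$. ∎

We now apply the criterion to the scale-free networks of Ref. [2], which have $p_k\propto k^{-\gamma}$ for $k\ge1$ and
$$p(d'|d)=r\,\delta_{dd'}+(1-r)\,q_{d'},\qquad 0\le r\le1. \tag{13}$$

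**Theorem 2.** *For every $\gamma>2$ and every $r$, Eq. (1) has a unique solution $\pi$ in the ensemble (13). There is $r_c(\gamma)\in(0,\sqrt3/2]$ such that this solution is stable exactly for $r\le r_c$. Thus $\tau(G_N)/N\to x(\pi)$ in probability for $r\le r_c$. For $r>r_c$, w.h.p. $\tau(G_N)/N$ exceeds $x(\pi)$ by a positive constant.*

*Proof.* Here $P$ is positive semidefinite, so $\Psi$ is strictly concave. Every solution is a critical point of $\Psi$, hence its unique maximizer. By compactness it depends continuously on $r$. The norm of $M$ is the supremum of the norms of its finite principal submatrices, so the stable values of $r$ form a closed set.

We first record a necessary condition valid in any ensemble containing class $2$. Put $s=p(2|2)$ and $z=1-\pi_2$. Equation (1) gives $z+sz^2\ge s$, while stability requires $M_{22}=2sz\le1$. Hence
$$\text{a stable solution can exist only if }\ p(2|2)\le\sqrt3/2. \tag{14}$$
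In particular, all $r>\sqrt3/2$ are unstable.

For $r<1$ we have $\pi_d\ge(1-r)q_0$. So $\theta_d$ and $\lambda_d$ decay exponentially in $d$, locally uniformly in $r$. The matrix $M$ is diagonal plus rank one, and stability is equivalent to
$$\omega_d:=r\lambda_d<1\ \text{ for all }d,\qquad(1-r)\sum_d\frac{q_d\lambda_d}{1-\omega_d}\le1. \tag{15}$$
At $r=0$ all $\pi_d$ equal $1-z$, where $\sum_dq_dz^d=1-z$. Since $q_d$ is strictly decreasing,
$$\sum_dq_d\lambda_d=\sum_d(d+1)q_{d+1}z^d<\sum_d(q_0+\dots+q_d)z^d=1.$$
So all sufficiently small $r$ are stable.

It remains to exclude a return to stability. For $0<r<1$ with all $\omega_d<1$, put
$$R=\frac r{1-r},\qquad u_d=r\theta_d,\qquad y_d=\frac{\omega_d}{1-\omega_d},\qquad a(y)=\frac y{1+2y}.$$
Write $a_d=a(y_d)=\omega_d/(1+\omega_d)$, and let $E$ average over $q$. The last condition in Eq. (15) reads $Ey\le R$.

Equation (1) reads $\pi_d=u_d+g$ with a scalar $g$ satisfying $Rg=Eu$. Each $u_d$ is nonincreasing in $g$, so the implicit function theorem makes the solution smooth in $r$. Let a dot denote $r\,\partial_r$ and put $H=-\dot g$. Differentiation gives $\dot R=R(1+R)$ and $\dot\pi_d=(u_d-H)/(1+\omega_d)$, and then
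$$E[(R+a)(u-H)]=0. \tag{16}$$
In particular $H>0$. For $d\ge1$ we also obtain
$$\dot y_d=y_d(1+y_d)+(1-1/d)X_d,\qquad X_d=y_d^2(1-a_d)(H/u_d-1),$$
while $y_0=X_0=0$.

Suppose that $Ey=R$. Set $t=R\sqrt{(1-a(R))/(R+a(R))}\le\sqrt R$. The functions $y\sqrt{1-a(y)}$ and $t\sqrt{R+a(y)}$ have derivatives in $[0,1]$ and agree at $y=R$. The inequality of arithmetic and geometric means therefore gives
$$X+t^2(R+a)(u/H-1)\ge-\big(y\sqrt{1-a}-t\sqrt{R+a}\big)^2\ge-(y-R)^2.$$
By Eq. (16), $EX\ge-\operatorname{Var}y$.

The sequence $u_d$ decreases to zero, since it solves $u=r(1-g-u)^d$. Let $d_0\ge1$ be the first index with $u_{d_0}\le H$. Then $X_d\le0$ for $d<d_0$ and $X_d\ge0$ for $d\ge d_0$. Hence
$$E\dot y-\dot R\ge\operatorname{Var}y+(1-1/d_0)\,EX\ge\frac{\operatorname{Var}y}{d_0}>0,$$
where the variance is positive because $y_0=0<R$.

If an unstable value of $r$ were followed by a stable one, consider the first such stable value. Near it all $\omega_d$ stay below one, so $Ey-R$ would reach zero from above. This contradicts the last inequality. ∎

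Instability also has consequences for algorithms that certify optimality. Let $\tau^*(G)$ be the value of the linear-programming relaxation, the minimum of $\sum_vz_v$ over $z\ge0$ with $z_u+z_v\ge1$ on every edge.

Generalized leaf removal [2,23] repeatedly picks a vertex of smallest current degree $k$, covers its neighbors, and deletes it together with them. Its certified error $\Delta x$ is the sum of $\max(k-1,0)/N$ over all steps.

By *branch-and-bound* we mean a search tree whose nodes carry a partial cover $C$ and the graph $G'$ of uncovered edges. At a node one may first cover neighbors of leaves, any number of times. The node may be closed if $|C|+\tau^*(G')>K-1$, where $K$ is the size of a known VC. Otherwise one picks a non-isolated vertex, by any rule, and branches on covering it or covering all its neighbors.

**Theorem 3.** *In any ensemble with no stable optimal solution, there is $\kappa>0$ such that w.h.p. $\tau(G_N)-\tau^*(G_N)\ge\kappa N$, generalized leaf removal has $\Delta x\ge\kappa$, and every complete branch-and-bound tree has at least $2^{\kappa N}$ nodes.*

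*Proof.* We first show that $\tau^*(G_N)\le(x(\pi)+o(1))N$ in probability for every solution $\pi$, stable or not. On $\mathcal T$, start from $\mu_{u\to v}=\theta_d$ for $u$ of class $d$, and iterate
$$\mu_{u\to v}\leftarrow\prod_{w\sim u,\,w\ne v}(1-\mu_{w\to u}).$$
By Eq. (1), the iterates on an edge into the root form a bounded martingale as the generations are revealed. So they converge on all edges to a fixed point with the same conditional means $\theta_d$.

Given the tree, let $K_v$ be a sum of independent Bernoulli variables with means $\mu_{u\to v}$, $u\sim v$. Put $z_v=\mathbb E\min(1,K_v/2)$. The mean of $z$ at the root is $x(\pi)$.

For an edge $uv$, let $K'_u$ and $K'_v$ be independent copies of the two sums without this edge. The fixed-point property lets us realize
$$K_u=K'_u+\mathbf 1\{K'_v=0\},\qquad K_v=K'_v+\mathbf 1\{K'_u=0\}.$$
Either both numbers are at least one, or one of them is at least two. Thus $z_u+z_v\ge1$.

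On $G_N$, use finitely many iterations and raise each $z_v$ by the largest deficit on its edges. This gives a feasible point defined by a bounded local rule, which on $\mathcal T$ converges to $z$. The bound on $\tau^*$ follows, and Theorem 1(c) gives the gap.

In generalized leaf removal, choose one edge at the selected vertex in each step with $k\ge1$. These edges form a matching, so there are at most $\tau^*$ of them. The cover found has size equal to their number plus $N\Delta x$. Hence $N\Delta x\ge\tau-\tau^*$.

In branch-and-bound, the quantity $|C|+\tau^*(G')$ starts at $\tau^*$ and exceeds $\tau-1$ at every closed node. Covering the neighbor of a leaf does not increase it. Branching increases it by at most the degree of the chosen vertex. On every path to a closed node, the branching vertices are thus distinct and have total degree at least $\tau-\tau^*-1$. By uniform integrability there are at least $\kappa'N$ of them, for some $\kappa'>0$. The tree therefore contains a full binary tree of that depth. Decreasing $\kappa$ if necessary finishes the proof. ∎

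Technological and biological networks are mostly disassortative, and Ref. [2] expected negative correlations to keep the problem simple. This is not true in general. Take a pure power law with the strongest possible negative correlations: order the stubs by degree, and join those at quantile $s$ to those at quantile $1-s$.

By continuity there is $\gamma\in(2.4,2.5)$ with $q_0+q_1+q_2/2=1/2$. At this exponent class $2$ is joined only to itself. On an open interval of exponents around it we have $p(2|2)>\sqrt3/2$. By Eq. (14) no solution is stable there, so Theorems 1(c) and 3 apply.

Correlations also create a second kind of difficulty, which involves no instability. For positive semidefinite $e$, finding the optimal solution is a concave maximization. For general $e$ it is hard.

**Theorem 4.** *There is $\varepsilon_0>0$ such that it is NP-hard, given a finite rational correlation matrix, to approximate $\lim\tau(G_N)/N$ within $\varepsilon_0$. This holds even under the promise that all optimal solutions are stable.*

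*Proof.* Let $G$ be a cubic graph on $n$ vertices, with $n$ large. Identify its vertices with the classes $n^2+1,\dots,n^2+n$. Put $e_{dd'}=1/(3n)$ on its edges and zero elsewhere. Then $p_{d+1}=(1+o(1))/n$, and
$$c\Psi(\theta)=\sum_dp_{d+1}\psi_d(\theta_d)-\tfrac c2\langle\theta,P\theta\rangle,$$
where $\psi_d(s)=s[1+d(1-s^{1/d})]\le s(1-\ln s)\le1$ and $\psi_d(1)=1$.

At a maximizer, call $d$ *heavy* if $\theta_d>1/100$. If neither $d$ nor any of its three neighbors were heavy, these four classes would each have $\psi<0.06$. Setting $\theta_d=1$ and the neighbors to zero would then increase $\Psi$. So every class is heavy or has a heavy neighbor.

A neighbor of a heavy class has $\pi_d\ge1/300$, so its $\theta_d$ and $\lambda_d$ are exponentially small in $n^2$. The heavy classes therefore form an independent set of $G$, and all entries of $M$ are exponentially small. The maximizer is thus stable, and $c\Psi^*\le1-\tau(G)/n+o(1)$.

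The indicator of a largest independent set gives the reverse inequality. By Theorem 1 the limit exists and equals $\tau(G)/n+o(1)$. Finally, minimum VC on cubic graphs is NP-hard to approximate within some constant factor above one [24], and $\tau(G)\ge n/2$. ∎

In summary, for arbitrary degree correlations and finite mean degree, the smallest Bethe–Peierls value bounds the minimum VC from below, and it is exact precisely when a stable solution attains it. On the scale-free family of Ref. [2] this happens up to a single threshold $r_c(\gamma)$. Beyond it, the certified error of leaf removal is positive and branch-and-bound with linear-programming bounds takes exponential time.

We have not determined the true cover size in the unstable case, where a non-optimal solution may still give the right value, nor the geometry of the set of minimum covers. Theorem 3 concerns the stated methods only. We also leave open whether leaf removal itself, like the algorithm of Theorem 1(b), succeeds all the way up to $r_c$.

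---

[1] M. E. J. Newman, Phys. Rev. Lett. **89**, 208701 (2002).

[2] A. Vázquez and M. Weigt, Phys. Rev. E **67**, 027101 (2003); arXiv:cond-mat/0207035.

[3] R. M. Karp and M. Sipser, in *Proc. 22nd IEEE Symposium on Foundations of Computer Science* (1981), p. 364.

[4] M. Bauer and O. Golinelli, Eur. Phys. J. B **24**, 339 (2001).

[5] M. Jonckheere and M. Sáenz, Stoch. Proc. Appl. **131**, 122 (2021).

[6] C. Bordenave, M. Lelarge and J. Salez, Probab. Theory Relat. Fields **157**, 183 (2013).

[7] J. Ding, A. Sly and N. Sun, Acta Math. **217**, 263 (2016).

[8] S. Takabe and K. Hukushima, arXiv:1605.04679.

[9] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003).

[10] D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004).

[11] M. Bayati, D. Gamarnik and P. Tetali, Ann. Probab. **41**, 4080 (2013).

[12] J. Salez, Combin. Probab. Comput. **25**, 436 (2016).

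[13] M. Lelarge and M. Oulamara, arXiv:1708.02457.

[14] J.-C. Mourrat, Probab. Math. Phys. **2**, 281 (2021).

[15] H.-B. Chen and J.-C. Mourrat, arXiv:2609.32710.

[16] J. Boursier and J.-C. Mourrat, arXiv:2610.18350.

[17] F. Camilli, P. Contucci and E. Mingione, arXiv:2612.24240, and references therein.

[18] J. Barbier and N. Macris, Probab. Theory Relat. Fields **174**, 1133 (2019); for sparse systems, J. Barbier, C. L. Chan and N. Macris, arXiv:1806.05121.

[19] R. Monasson and R. Zecchina, Phys. Rev. E **56**, 1357 (1997).

[20] M. Weigt and A. K. Hartmann, Phys. Rev. E **63**, 056127 (2001).

[21] D. Aldous and R. Lyons, Electron. J. Probab. **12**, 1454 (2007).

[22] D. Aldous and A. Bandyopadhyay, Ann. Appl. Probab. **15**, 1047 (2005).

[23] M. Weigt, Eur. Phys. J. B **28**, 369 (2002).

[24] P. Alimonti and V. Kann, Theor. Comput. Sci. **237**, 123 (2000).
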